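# Constant-weight codes with bounded list size near the Johnson bound: sparse weights and distance four

Claude

*Autonomous unpublished manuscript*

**Abstract**— Let $A_L(n,2e+2,w)$ be the maximum size of a binary code of length $n$ and constant weight $w$ in which any $w-e$ positions are covered by at most $L$ code words. For $L=1$ this is the classical quantity $A(n,2e+2,w)$. For bounded $L$, the Graham–Sloane construction stays a factor of about $e!\,(1-w/n)^{-e}$ below the Johnson bound. We show, in two ranges, that the Johnson bound can be approached within any factor $1-\varepsilon$ by taking for $L$ a sufficiently large constant, independent of $n$ and $w$. The first range is $w\le n^{1-\delta}$, for any fixed $e$ and $\delta>0$. The second is $w\le 2n/3$, for $e=1$.

In the limit of large $L$, the second result also closes the gaps of a factor 2 for list codes correcting one asymmetric error and for set systems without a fork. The case $L=1$ is not settled.

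**Index Terms**— asymmetric errors, constant-weight codes, forks, Graham–Sloane bound, Johnson bound, list decoding, packing designs.

## I. DESCRIPTION OF THE RESULTS

The Terwilliger algebra gives strong upper bounds on $A(n,d,w)$ for concrete parameters (Schrijver [15]). When $d$ is fixed and $n$ and $w$ grow, the order of magnitude of $A(n,d,w)$ is known, but in general the leading constant is not. One would like to know whether it is the upper bounds or the constructions that are loose.

We answer this for codes with a large but bounded list size, in two ranges of parameters. In both, the simplest upper bound has the right constant in the limit. This section states the results and outlines the methods. The proofs are in Sections II and III.

Words are identified with their supports. We write $[n]:=\{1,\dots,n\}$, and $\mathcal P_n$ for the collection of subsets of $[n]$. The *upper neighbours* of $Y\in\mathcal P_n$ are the sets $Y\cup\{z\}$ with $z\notin Y$. We use Chernoff's inequality in the following form: if $\xi$ is binomially distributed with mean at most $\rho$, and $s\ge\rho$, then

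$$\Pr(\xi>s)\le \exp\bigl(-(s-\rho)^2/(2s)\bigr).\tag{1}$$

### A. The Johnson bound for list codes

Let $1\le e\le w\le n$ and $L\ge1$. Define $A_L(n,2e+2,w)$ as the maximum size of a collection $C$ of $w$-subsets of $[n]$ such that

$$\text{each $(w-e)$-subset of $[n]$ lies in at most $L$ members of $C$.}\tag{2}$$

So a receiver who has lost $e$ ones of a code word is left with at most $L$ candidates. In design theory, $C$ is a $(w-e)$-$(n,w,L)$ packing without repeated blocks. For $L=1$, condition (2) says that $C$ has minimum distance at least $2e+2$.

Double counting gives the bound of Johnson [9]:

$$A_L(n,2e+2,w)\le J_L(n,e,w):=L\,\frac{\binom n{w-e}}{\binom we}=L\,\frac{\binom nw}{\binom{n-w+e}{e}}.\tag{3}$$

For fixed $e$, Graham and Sloane [7] partition the $w$-subsets into $(1+o(1))n^e$ codes of minimum distance at least $2e+2$. The union of the $L$ largest of these satisfies (2). This guarantees a fraction of about

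$$(1-w/n)^e/e!\tag{4}$$

of the bound (3), and increasing the constant $L$ does not improve the guarantee.

In Theorem 1 (at the end of Section II) we show that for fixed $e$, $\delta>0$ and $L\ge2$, for $n$ large, and for $e\le w\le n^{1-\delta}$,

$$A_L(n,2e+2,w)\ge\Bigl(1-O_{e,\delta}\bigl(L^{-1/(2e)}\sqrt{\ln L}\bigr)\Bigr)J_L(n,e,w).\tag{5}$$

In Theorem 2 (Section III) we show that for $L\ge 2$, $n\ge L^4$ and $1\le w\le 2n/3$,

$$A_L(n,4,w)\ge\Bigl(1-O\bigl(\sqrt{(\ln L)/L}\bigr)\Bigr)J_L(n,1,w).\tag{6}$$

Table I compares these results, and two consequences of the second, with the classical constructions.

| problem | classical fraction | new fraction |
|---|---|---|
| distance $2e+2$, weight $w\le n^{1-\delta}$ | $1/e!$ | 1 |
| distance 4, weight $w=pn$, $p\le2/3$ | $1-p$ | 1 |
| one asymmetric error | $1/2$ | 1 |
| fork-free systems, second-order term | $1/2$ | 1 |

TABLE I. Fraction of the upper bound that is reached, when first $n\to\infty$ and then $L\to\infty$.

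The results fall short of determining the asymptotics of $A(n,d,w)$ itself, since (5) and (6) are vacuous for small $L$. They also leave open weights linear in $n$ when $e\ge2$.

### B. The methods

A code word has $\binom we$ subsets of size $w-e$. In a random code of nearly optimal density with bounded $L$, each of them violates (2) with constant probability. So for large $w$, deleting the offending code words removes almost the whole code. We avoid this in two different ways.

For (5) we place the positions in a finite plane, and take as code words sets lying on the graph of a polynomial. Almost all $(w-e)$-subsets of a code word determine the same polynomial. One condition on its graph therefore controls all their lists at once. Interpolation cannot treat points on a common vertical line, and such points are typically present once $w\gg\sqrt n$. We use these points instead to select an independent random placement. This adds only a lower-order term to the list size.

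For (6) we start with a random colouring of a cube of bounded dimension, for which too long lists are rare. We then pass repeatedly to a product of cubes. Each step spends a small fraction of the colours to tolerate a defect in any one factor. The probability of a defect is thereby roughly squared, while the fractions spent have a small sum.

### C. Some background

For fixed $w$, the bound (3) is asymptotically attained already for $L=1$ (Rödl [14]). For large admissible $n$ it is attained exactly (Keevash [12]). Packings with growing block size were studied by Kuzjurin [13]. For growing $w$, random choice followed by deletion needs a list size growing at least like $\log w$.

For $e=1$ and $w=o(n)$, (4) already tends to 1. For $e=2$ and $w=o(n)$, one approaches (3) for large $L$ by labelling the positions with the generalised Sidon sets of Cilleruelo, Ruzsa and Vinuesa [3]. So the new cases of (5) are $e\ge3$. There we know of no asymptotically optimal additive sets of this kind, and our construction is not additive.

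The factor 2 at $d=4$, $w\approx n/2$ occurs in several problems. It separates the Varshamov–Tenengolts codes [16] for one asymmetric error from the sphere-packing bound (see [8] for later constructions). It also occurs in the enumeration of matroids [1], in the theorem of Katona and Tarján [11] on V-free set systems, and in the extension of that theorem to forks by De Bonis and Katona [4]. To our knowledge, (6) is the first construction that approaches the upper bound at linear weight with a list size independent of $n$.

Several ingredients are borrowed.

- Polynomial graphs are Reed–Solomon codes. Intersecting the blocks of a finite geometry with a random point set is a device of Gordon, Kuperberg, Patashnik and Spencer [6].
- Locating an error by the weights of blocks, and then correcting it by a sum of colours, is the partitioning construction [2]. Kabatianskii and Panchenko [10] used a concatenation of this type for unrestricted single-error-correcting codes.
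- Squaring a failure probability from level to level is familiar from reliable computation [5].

## II. WEIGHTS UP TO $n^{1-\delta}$

Fix $e\ge1$ and $0<\delta\le\frac12$. Fix an integer $s\ge 2$ so large that

$$\rho:=\lfloor s-\sqrt{2s\ln s}\rfloor\ge2,$$

and put

$$K:=\lceil 2(e+1)/\delta\rceil,\qquad L(s):=\binom{s+e}{e}+K\binom{s+e-1}{e-1}.\tag{7}$$

Let $n$ be large and $e\le w\le n^{1-\delta}$. All $o(1)$ terms in this section refer to $n\to\infty$ and are uniform in $w$.

Let $Q$ be the least prime with $Q\ge n/\rho$. Then $Q=(1+o(1))n/\rho$, and $Q\le n$. Let $a:[n]\to\mathbb F_Q$ be reduction modulo $Q$. Each fibre of $a$ has at most $\rho$ elements.

For $X\subseteq[n]$, define

$$D(X):=\{z\in X\mid a(z)=a(z')\text{ for some }z'\in X\setminus\{z\}\},\qquad S(X):=X\setminus D(X).\tag{8}$$

Thus $a$ is injective on $S(X)$, and $X\subseteq X'$ implies $D(X)\subseteq D(X')$. Call a set $D$ *crowded* if no fibre meets it in exactly one element. Each $D(X)$ is crowded, and it contains every crowded subset of $X$.

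For each crowded set $D$, including $\emptyset$, choose a uniformly random function $b_D:[n]\to\mathbb F_Q$. These choices are independent. For a polynomial $f$ over $\mathbb F_Q$, put

$$F_D(f):=\{z\in[n]\mid b_D(z)=f(a(z))\}.$$

Call a $w$-set $X$ *admissible* if $|S(X)|\ge e$ and there is a polynomial $f$ with

$$\deg f<|S(X)|-e,\qquad S(X)\subseteq F_{D(X)}(f),\qquad |F_{D(X)}(f)|\le|S(X)|+s.\tag{9}$$

(The zero polynomial has degree $-\infty$.) Whether $X$ is admissible depends only on $b_{D(X)}$.

**Proposition 1:** The expected number of admissible sets is at least $(1-o(1))(1-1/s)\,Q^{-e}\binom nw$.

*Proof:* Fix $X$ with $|S(X)|\ge e$, and write $S:=S(X)$ and $D:=D(X)$. The $Q^{|S|-e}$ polynomials of degree less than $|S|-e$ have distinct restrictions to $a(S)$. So the first two conditions of (9) can be met with probability exactly $Q^{-e}$, and $f$ is then determined by $b_D|_S$.

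Given $b_D|_S$, each element outside $S$ belongs to $F_D(f)$ independently with probability $1/Q$. The number of such elements has mean at most $n/Q\le\rho$. By (1), it exceeds $s$ with probability at most $1/s$. Hence $X$ is admissible with probability at least $(1-1/s)Q^{-e}$.

It remains to show that almost all $w$-sets have $|S(X)|\ge e$. The average of $|D(X)|$ over all $w$-sets is at most
$$w(\rho-1)\frac{w-1}{n-1}\le\frac{\rho w^2}{n}.$$
If $|S(X)|<e$, then $|D(X)|\ge w-e+1\ge w/e$. By Markov's inequality, this happens for a fraction at most $e\rho w/n=o(1)$ of the $w$-sets. ∎

For a $(w-e)$-set $Y$ and a crowded set $D$, define

$$\nu(Y,D):=\text{the number of admissible }X\supseteq Y\text{ with }D(X)=D.\tag{10}$$

This number depends only on $b_D$. It is zero if $|D\setminus Y|>e$.

**Proposition 2:** If $i:=|D\setminus Y|\le e$, then

$$\nu(Y,D)\le\binom{s+e-i}{e-i}\qquad\text{and}\qquad\Pr\bigl(\nu(Y,D)>0\bigr)\le Q^{-i}.\tag{11}$$

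*Proof:* Put $k:=w-|D|-e$. Then $|Y\setminus D|=k+i$. Any $X$ counted in (10) satisfies
$$S(X)=(Y\setminus D)\cup Z,$$
where $Z$ is disjoint from $Y\cup D$ and $|Z|=e-i$. We may therefore assume that $k\ge0$ and that $a$ is injective on $Y\setminus D$, as otherwise $\nu(Y,D)=0$.

The polynomial $f$ belonging to $X$ has degree less than $k$, and $Y\setminus D\subseteq F_D(f)$. Since $|Y\setminus D|=k+i$, such a polynomial exists with probability $Q^{-i}$. If it exists it is unique, so it is the same for all $X$ counted in (10).

If there is such an $X$, then $|F_D(f)|\le k+e+s$ by (9). So each $Z$ is an $(e-i)$-subset of $F_D(f)\setminus(Y\setminus D)$, a set of size at most $s+e-i$. As $Z$ determines $X$, we obtain (11). ∎

**Proposition 3:** For $n$ large, each $(w-e)$-set $Y$ satisfies

$$\sum_{D\ne D(Y)}\Pr\bigl(\nu(Y,D)>0\bigr)\le n^{-\delta/2}.\tag{12}$$

Moreover, if $D\ne D(Y)$ and $\nu(Y,D)>0$, then $D\setminus Y\neq\emptyset$.

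*Proof:* Only sets $D=D(X)$, with $X\supseteq Y$ and $|X|=w$, can contribute. Put $U:=D\setminus Y$. As $D$ is a crowded subset of $Y\cup U\subseteq X$, we have
$$D\subseteq D(Y\cup U)\subseteq D(X)=D.$$
So $D=D(Y\cup U)$ is determined by $U$. In particular, $U=\emptyset$ gives $D=D(Y)$. This proves the second assertion.

We now count the possible sets $U$ of size $i$, where $1\le i\le e$. Suppose $U$ meets $g$ fibres that intersect $Y$, and $h$ fibres that do not. Since $D$ is crowded, each of the latter contains at least two elements of $U$. Hence $g+2h\le i$.

As $w\le n^{1-\delta}$ and $Q\le n\le n^{2(1-\delta)}$, these fibres can be chosen in at most $w^gQ^h\le n^{(1-\delta)i}$ ways. Their union has at most $2^{\rho e}$ subsets. By (11), the sum in (12) is at most

$$(e+1)^2\,2^{\rho e}\sum_{i=1}^e\bigl(n^{1-\delta}/Q\bigr)^i=O(n^{-\delta}).$$

This is below $n^{-\delta/2}$ for $n$ large. ∎

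Now let $C$ be the collection of admissible sets $X$ such that

$$\begin{gathered}\text{for each $(w-e)$-subset $Y$ of $X$, fewer than $K$ crowded sets}\\ D\notin\{D(Y),D(X)\}\text{ have }\nu(Y,D)>0.\end{gathered}\tag{13}$$

**Proposition 4:** $C$ satisfies (2) with $L=L(s)$. Its expected size is at least $(1-o(1))(1-1/s)(\rho/n)^e\binom nw$.

*Proof:* Let $Y$ be a $(w-e)$-set contained in some $X\in C$. By (13), at most $K$ sets $D\ne D(Y)$ have $\nu(Y,D)>0$. By Propositions 2 and 3, each of them has $\nu(Y,D)\le\binom{s+e-1}{e-1}$. Also $\nu(Y,D(Y))\le\binom{s+e}e$. So $Y$ lies in at most $L(s)$ admissible sets.

Next fix $X$ and a $(w-e)$-subset $Y$ of it. The events $\nu(Y,D)>0$, for $D\notin\{D(Y),D(X)\}$, are mutually independent and independent of $b_{D(X)}$. The probability that at least $K$ of them occur is at most the $K$th power of the sum of their probabilities. By (12), this is at most $n^{-\delta K/2}\le n^{-e-1}$.

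There are at most $n^e$ choices for $Y$. So, given that $X$ is admissible, (13) fails with probability at most $1/n$. Proposition 1 now gives the expected size. ∎

**Theorem 1:** For each $e\ge1$ and $\delta>0$ there is a constant $c$ with the following property. For each $L\ge2$, each sufficiently large $n$ (depending on $e,\delta,L$), and each $w$ with $e\le w\le n^{1-\delta}$,

$$A_L(n,2e+2,w)\ge\bigl(1-c\,L^{-1/(2e)}\sqrt{\ln L}\bigr)J_L(n,e,w).$$

*Proof:* We may assume $\delta\le\frac12$. By enlarging $c$, we may also assume that $L$ is large in terms of $e$ and $\delta$.

Let $s$ be maximal with $L(s)\le L$. Then $L<L(s+1)$, so (7) gives $e!\,L=(1+O(1/s))s^e$. Since $w=o(n)$,
$$J_L(n,e,w)=(1+o(1))\,e!\,L\,n^{-e}\binom nw .$$
By Proposition 4, some choice of the functions $b_D$ yields

$$\frac{|C|}{J_L(n,e,w)}\ge(1-o(1))\Bigl(1-\frac1s\Bigr)\frac{\rho^e}{e!\,L}=1-O\bigl(\sqrt{(\ln s)/s}\bigr)-o(1).$$

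The implied constants depend only on $e$ and $\delta$. As $s$ has order $L^{1/e}$, the theorem follows. ∎

## III. DISTANCE FOUR

We now take $e=1$ and allow the weight to be linear in $n$. Put

$$\varepsilon:=11\sqrt{(\ln L)/L}.$$

In the constructions we assume that $L$ exceeds a suitable absolute constant, so that in particular $\varepsilon\le\frac14$. All implied constants are absolute, unless a subscript indicates otherwise.

### A. Colourings with few overloaded sets

Fix $p$ with $1/L\le p\le2/3$. On each $\mathcal P_m$, let $\mu$ be the probability measure given by $\mu(X)=p^{|X|}(1-p)^{m-|X|}$.

For $B\subseteq\mathcal P_m$, let $N(B)$ be the collection of sets at Hamming distance at most 1 from some member of $B$. Write $N^j$ for the $j$th iterate of $N$. Changing one position multiplies $\mu(X)$ by at most $L$. Hence

$$\mu(N(B))\le(1+mL)\mu(B)\le m^2\mu(B)\qquad\text{if }m\ge L^2.\tag{14}$$

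Given a colouring of $\mathcal P_m$, call $Y$ *overloaded* if more than $L$ upper neighbours of $Y$ have the same colour. For the colouring of Graham and Sloane we have:

$$\text{if }m\le qL,\text{ then }X\mapsto\textstyle\sum_{z\in X}z \bmod q\text{ has no overloaded sets.}\tag{15}$$

Indeed, each residue class modulo $q$ contains at most $L$ elements of $[m]$.

Call a pair $(m,q)$ *good* if $L^2\le m\le3qL$ and $\mathcal P_m$ has a colouring with $q$ colours whose overloaded sets have measure at most $m^{-26}$. We look for good pairs with $m$ large and $q/m$ close to $(1-p)/L$.

**Proposition 5:** The pair $(m_0,q_0)$ is good, where $m_0:=L^2$ and $q_0:=\lceil(1+2\varepsilon)(1-p)L\rceil$.

*Proof:* We have $L/3\le q_0\le2L$, so $m_0\le3q_0L$. Colour the members of $\mathcal P_{m_0}$ independently and uniformly with $q_0$ colours.

By Hoeffding's inequality and $1-p\ge\frac13$, the sets with more than $(1+\varepsilon/2)(1-p)m_0$ upper neighbours have measure at most $\exp(-\varepsilon^2L^2/18)$.

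For any other set, the number of upper neighbours of a given colour is binomially distributed, with mean at most
$$\frac{1+\varepsilon/2}{1+2\varepsilon}\,L\le(1-\varepsilon)L.$$
By (1), it exceeds $L$ with probability at most $\exp(-\varepsilon^2L/2)\le L^{-60}$.

So the expected measure of the overloaded sets is at most
$$\exp(-\varepsilon^2L^2/18)+2L^{-59}\le L^{-52}=m_0^{-26}.\qquad∎$$

The next proposition is the main step.

**Proposition 6:** Let $(m,q)$ be good. Choose $r$ with $\frac12\sqrt m<2^r\le\sqrt m$, and put $t:=2^r-4$. Then $(tm,2^rq)$ is good.

*Proof:* Clearly $L^2\le tm\le3\cdot2^rqL$. Let $\kappa:\mathcal P_m\to\mathbb Z_q$ be a colouring whose collection $B$ of overloaded sets satisfies $\mu(B)\le m^{-26}$. Let $E$ be the collection of all upper neighbours of members of $B$. Call $X\in\mathcal P_m$ *special* if

$$X\in E,\qquad\text{or}\qquad |X|\text{ is odd and }X\in N(E).\tag{16}$$

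Let $W$ be a two-dimensional subspace of $\mathbb F_2^r$, and let $v_1,\dots,v_t$ be the vectors outside $W$. Since $m\le3qL$, (15) provides a colouring
$$g:\mathcal P_m\to(W\setminus\{0\})\times\mathbb Z_q$$
without overloaded sets. For $i=1,\dots,t$, define $h_i:\mathcal P_m\to\mathbb F_2^r\times\mathbb Z_q$ by

$$h_i(X):=\begin{cases}g(X)&\text{if $X$ is special,}\\ (0,\kappa(X))&\text{if $X$ is not special and $|X|$ is even,}\\ (v_i,\kappa(X))&\text{if $X$ is not special and $|X|$ is odd.}\end{cases}\tag{17}$$

These maps have two properties.

(i) *The colouring $h_i$ has no overloaded sets.*

Special and nonspecial sets get different first components, so they never share a colour. By the choice of $g$, at most $L$ special upper neighbours of a set $Y$ share a colour. If $Y$ has a nonspecial upper neighbour, then $Y\notin B$. In that case at most $L$ of its upper neighbours share a value of $\kappa$.

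(ii) *Let $X$ be an upper neighbour of $Y$, and let $u$ be the first component of $h_i(X)-h_i(Y)$. Then either $u=v_i$, or $u\in W$ and $Y\in N^3(B)$.*

Let $Z$ be the one of $X,Y$ that has odd size. If $Z\notin N(E)$, then neither $X$ nor $Y$ is special, and $u=v_i$. If $Z\in N(E)$, then $Z$ is special, so the first component of $h_i(Z)$ lies in $W$. The same holds for every set of even size, special or not. So $u\in W$. Moreover, $Z\in N^2(B)$, and hence $Y\in N^3(B)$.

Now split $[tm]$ into $t$ blocks of size $m$, and write $X=(X_1,\dots,X_t)$ for $X\in\mathcal P_{tm}$. Colour $X$ by

$$h(X):=h_1(X_1)+\dots+h_t(X_t).\tag{18}$$

This uses at most $2^rq$ colours.

Suppose that $Y_i\in N^3(B)$ for at most one $i$. By (ii), the first component of $h(Y\cup\{z\})-h(Y)$ then determines the block containing $z$. So upper neighbours of $Y$ with the same colour all arise in the same block. By (i), there are at most $L$ of them.

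An overloaded set therefore has at least two blocks in $N^3(B)$. By (14), $\mu(N^3(B))\le m^{6-26}$. The blocks are independent under $\mu$, and $t\le\sqrt m$. So the overloaded sets have measure at most

$$t^2m^{-40}\le m^{-39}\le(tm)^{-26}.\qquad∎$$

Starting from $(m_0,q_0)$, we obtain good pairs $(m_j,q_j)$ with $4m_j\le m_{j+1}\le m_j^{3/2}$. Step $j$ divides $q_j/m_j$ by $1-4/2^r\ge1-8/\sqrt{m_j}$. Since $\sum_j8/\sqrt{m_j}\le16/L$, we have for all $j$

$$\frac{q_j}{m_j}\le\Bigl(1-\frac{16}L\Bigr)^{-1}\frac{q_0}{m_0}\le(1+O(\varepsilon))\frac{1-p}L.\tag{19}$$

We pass from the lengths $m_j$ to arbitrary lengths as follows.

**Proposition 7:** Let $n\ge L^4$. After deleting a collection of measure at most $n^{-5}$, we can partition $\mathcal P_n$ into at most $(1+O(\varepsilon))(1-p)n/L$ classes, such that each class $C$ satisfies:

$$\text{for each }Y\in\mathcal P_n,\text{ at most $L$ members of $C$ are equal to $Y$ or are upper neighbours of }Y.\tag{20}$$

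*Proof:* Take $j$ maximal with $m_j\le\sqrt n$, and put $(m,q):=(m_j,q_j)$. Then $m^2\le n<m^3$. Let $T:=\lfloor n/m\rfloor$.

Split $[n]$ into $T$ blocks of size $m$ and three further, possibly empty, blocks of size at most $qL$. This is possible as $m\le3qL$. On each of the first $T$ blocks, take a colouring $\kappa_i$ with values in $\mathbb Z_q$ showing that $(m,q)$ is good. On the last three blocks, let $\kappa_i$ be the colouring (15). Define

$$H(X):=\Bigl(\sum_{i=1}^{T+3}i\,|X_i|,\ \sum_{i=1}^{T+3}\kappa_i(X_i)\Bigr)\in\mathbb Z_{T+4}\times\mathbb Z_q.\tag{21}$$

Adding an element in block $i$ increases the first component by $i$, which is nonzero and identifies the block. So if no $Y_i$ is overloaded, each value of $H$ occurs at most $L$ times among $Y$ and its upper neighbours.

Let $B^*$ be the collection of the remaining sets $Y$. Then $\mu(B^*)\le Tm^{-26}\le n^{-7}$. By (14), $\mu(N(B^*))\le n^{-5}$. Delete $N(B^*)$, and partition the rest according to the value of $H$. Then (20) also holds for $Y\in B^*$, since such a $Y$ and all its upper neighbours have been deleted.

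The number of classes is at most $(T+4)q\le(1+4/m)\,nq/m$. Now apply (19). ∎

### B. Application to constant-weight coding

**Theorem 2:** There is an absolute constant $c$ such that for all $L\ge2$, $n\ge L^4$ and $1\le w\le2n/3$,

$$\Bigl(1-c\sqrt{\frac{\ln L}L}\Bigr)\frac L{n-w+1}\binom nw\le A_L(n,4,w)\le\frac L{n-w+1}\binom nw.$$

*Proof:* The upper bound is (3). For the lower bound we may assume that $L$ is large, by enlarging $c$.

If $w\le n/L$, classify the $w$-sets by the sum of their elements modulo $n$, and take the $L$ largest classes. Their union satisfies (2). Its size is at least
$$\frac Ln\binom nw\ge\Bigl(1-\frac1L\Bigr)J_L(n,1,w).$$

Otherwise apply Proposition 7 with $p:=w/n$. The most likely size of a $\mu$-random set is $w$, so the $w$-sets have measure at least $1/(n+1)$. They all have the same measure. Hence a fraction at most $(n+1)n^{-5}$ of them is deleted. Some class therefore contains at least
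$$(1-O(\varepsilon))\frac L{n-w}\binom nw$$
sets of size $w$. By (20), these satisfy (2). ∎

### C. Application to asymmetric errors and to forks

Let $Z_L(n)$ be the maximum size of a collection $C\subseteq\mathcal P_n$ satisfying (20). Such a collection is a code that corrects one asymmetric error with list size $L$. A union of $L$ Varshamov–Tenengolts codes guarantees $L2^n/(n+1)$ words. For large $L$, almost twice this number can be reached.

**Corollary 1:** There is an absolute constant $c$ such that for all $L\ge2$ and $n\ge L^4$,

$$\Bigl(1-c\sqrt{\frac{\ln L}L}\Bigr)\frac{L\,2^{n+1}}{n+1}\le Z_L(n)\le\frac{L\,2^{n+1}}{n+1}.$$

*Proof:* For the lower bound we may again assume that $L$ is large. Take a largest class in Proposition 7 with $p=\frac12$.

For the upper bound, give each $Y\in\mathcal P_n$ the weight $1/(|Y|+1)$. Any set $X$, together with its subsets of size $|X|-1$, has total weight at least 1. So (20) gives
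$$|C|\le L\sum_{Y\in\mathcal P_n}\frac1{|Y|+1}=L\,\frac{2^{n+1}-1}{n+1}.\qquad∎$$

Finally, let $\Phi_L(n)$ be the maximum size of a collection of subsets of $[n]$ in which each member is properly contained in at most $L$ other members. That is, the collection contains no fork with $L+1$ prongs. Define $\gamma_L(n)$ by

$$\Phi_L(n)=\Bigl(1+\gamma_L(n)\frac Ln\Bigr)\binom n{\lfloor n/2\rfloor}.$$

De Bonis and Katona [4] proved that, for fixed $L$,

$$1-O_L(1/n)\le\gamma_L(n)\le2+O_L(1/n).\tag{22}$$

For large $L$, the upper constant is the right one.

**Corollary 2:** There is an absolute constant $c$ such that for each fixed $L\ge2$,

$$2-c\sqrt{\frac{\ln L}L}\le\liminf_{n\to\infty}\gamma_L(n)\le\limsup_{n\to\infty}\gamma_L(n)\le2.$$

*Proof:* The upper bound is (22). For the lower bound, put $k:=\lfloor n/2\rfloor$. Take all $k$-subsets of $[n]$, together with a code from Theorem 2 of weight $k+1$. Each member of this collection is properly contained in at most $L$ others. By (3), $J_L(n,1,k+1)=\frac L{k+1}\binom nk$. So the collection has size at least
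$$\Bigl(1+(1-O(\varepsilon))\frac L{k+1}\Bigr)\binom nk,$$
and $n/(k+1)\to2$. ∎

## REFERENCES

[1] N. Bansal, R. A. Pendavingh, and J. G. van der Pol, "On the number of matroids," *Combinatorica*, vol. 35, 2015; arXiv:1206.6270.

[2] A. E. Brouwer, J. B. Shearer, N. J. A. Sloane, and W. D. Smith, "A new table of constant weight codes," *IEEE Trans. Inform. Theory*, vol. 36, 1990.

[3] J. Cilleruelo, I. Ruzsa, and C. Vinuesa, "Generalized Sidon sets," *Adv. Math.*, vol. 225, 2010.

[4] A. De Bonis and G. O. H. Katona, "Largest families without an $r$-fork," *Order*, vol. 24, 2007.

[5] P. Gács, "Reliable computation with cellular automata," *J. Comput. System Sci.*, vol. 32, 1986.

[6] D. M. Gordon, G. Kuperberg, O. Patashnik, and J. H. Spencer, "Asymptotically optimal covering designs," *J. Combin. Theory Ser. A*, vol. 75, 1996.

[7] R. L. Graham and N. J. A. Sloane, "Lower bounds for constant weight codes," *IEEE Trans. Inform. Theory*, vol. 26, 1980.

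[8] M. Grassl, P. W. Shor, G. Smith, J. Smolin, and B. Zeng, "New constructions of codes for asymmetric channels via concatenation," arXiv:1310.7536.

[9] S. M. Johnson, "A new upper bound for error-correcting codes," *IRE Trans. Inform. Theory*, vol. 8, 1962.

[10] G. A. Kabatianskii and V. I. Panchenko, "Unit sphere packings and coverings of the Hamming space," *Probl. Inform. Transm.*, vol. 24, 1988.

[11] G. O. H. Katona and T. G. Tarján, "Extremal problems with excluded subgraphs in the $n$-cube," in *Graph Theory (Łagów, 1981)*, Lecture Notes in Math. 1018, Springer, 1983.

[12] P. Keevash, "The existence of designs," arXiv:1401.3665.

[13] N. N. Kuzjurin, "On the difference between asymptotically good packings and coverings," *European J. Combin.*, vol. 16, 1995.

[14] V. Rödl, "On a packing and covering problem," *European J. Combin.*, vol. 6, 1985.

[15] A. Schrijver, "New code upper bounds from the Terwilliger algebra and semidefinite programming," *IEEE Trans. Inform. Theory*, vol. 51, pp. 2859–2866, 2005.

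[16] R. R. Varshamov and G. M. Tenengolts, "Codes which correct single asymmetric errors," *Avtomat. i Telemekh.*, vol. 26, 1965.
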